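\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HD}{hD}
\newcommand{\half}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\out}{\mathcal R}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\newcommand{\aA}{{\upshape\textbf{(A)}}}
\newcommand{\aB}{{\upshape\textbf{(B)}}}
\newcommand{\aC}{{\upshape\textbf{(C)}}}

\title[On skipping levels]{On skipping levels in the exact computation of Tukey depth central regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The exact ridge search of Fojt\'ik, Laketa, Mozharovskyi and Nagy reaches the Tukey depth central region at level $K$ by passing through the levels $1,\dots,K$, starting each pass from the ridges found before. We ask whether levels can be skipped. For all $d\ge4$, $K\ge3$ and $n\ge 2K+2d$ we construct $n$ points in general position in $\R^d$ on which the omission of any one intermediate level gives a wrong region. For $d=3$ the same holds for every even intermediate level. In the plane, by contrast, the largest possible number of such indispensable levels is $\log_2 n+O(1)$. In every dimension $d\ge2$, a sequence of $r<K$ levels fixed in advance can return almost the whole convex hull of the data, including a point of depth at most $r$, while the true region is an arbitrarily small part of that hull. The obstacle is the one-way order of the passes: for $2\le K\le(n-d+1)/2$, a search that moves freely between the levels $K-1$ and $K$ is exact from a single ridge of the convex hull.
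\end{abstract}

\maketitle

\section{Introduction: Central regions, one level at a time}

The \emph{Tukey depth} $\HD(x;X)$ of a point $x\in\R^d$ with respect to a dataset $X$ of $n$ points is the least number of data points in a closed halfspace containing $x$ \cite{Tukey,DG}. Its \emph{central regions}
\[ \HD_K(X)=\{x\in\R^d\colon \HD(x;X)\ge K\} \]
play the role of quantiles for multivariate data. For data in general position, $\HD_K(X)$ is bounded by hyperplanes that pass through $d$ data points and cut off $K-1$ others.

Liu, Mosler and Mozharovskyi \cite{LMM} list these hyperplanes by a search that rotates each hyperplane found around $d-1$ of its data points, a \emph{ridge}. The result depends on the initial ridges. Starting from all $\binom n{d-1}$ of them, called Algorithm~\aC{}, is exact but slow. Their fast Algorithm~\aA{} starts from a few. Fojt\'ik, Laketa, Mozharovskyi and Nagy \cite{FLMN} proved that Algorithm~\aA{} is exact if $d=2$ or $K\le2$, and that it fails for a set of twelve points in $\R^3$. They also proved the exactness of Algorithm~\aB{}, which runs the search at the levels $k=1,\dots,K$ in turn, starting level $k$ from the ridges of level $k-1$.

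A user who wants one region thus pays for $K$ of them, and it is tempting to use only every second level, or to double the level at each step. The authors of \cite{FLMN} consider substantial simplifications of Algorithm~\aB{} unlikely. Their evidence consists of individual datasets on which particular enlargements of Algorithm~\aA{} fail. We know of no earlier lower bound on the length of the recursion that grows with $K$.

In Section~\ref{sec:high} we show that for $d\ge4$ the recursion cannot be shortened by even one step. A single dataset of $2K+2d$ points needs every level, so it does not help to choose the levels at random or with full knowledge of the data. For $d=3$ we obtain every second level. In Section~\ref{sec:plane} we prove that a planar dataset has at most $\log_2n+2$ indispensable levels, which is sharp up to an additive constant. The largest number of indispensable levels is therefore of order $\log n$ for $d=2$, and of order $n$ for each fixed $d\ge3$.

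Section~\ref{sec:error} measures the damage done by a sequence of levels fixed in advance. All these lower bounds concern the recursion of \cite{FLMN}, not arbitrary algorithms. Indeed, in Section~\ref{sec:two} we show that they disappear once the search is allowed to step back by one level. The proofs of the four theorems are in the Appendix.

\subsection{Notations}

A \emph{dataset} is a set $X$ of $n$ points in $\R^d$, $d\ge2$, with no $d+1$ on a hyperplane. A closed halfspace $H$ \emph{cuts off} the points of $X\setminus H$. It is \emph{observational} if its boundary $\partial H$ contains $d$ data points. Any $d-1$ of these form a \emph{ridge of $H$}, and the \emph{level} of $H$ is $1+\#(X\setminus H)$. We write $\half(k)$ for the set of observational halfspaces of level $k$. An \emph{orbit} is a connected component of $\half(k)$, two halfspaces being adjacent if they share a ridge. The \emph{ridge search} at level $k$ receives a set of ridges, and returns all orbits in $\half(k)$ in which one of those ridges occurs.

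The target level always satisfies $2K\le n-d+1$. We use the identity $\HD_K(X)=\bigcap\half(K)$, see \cite[Section~1]{FLMN} and \cite[Proposition~6]{RR}. Every halfspace of level at most $K$ contains $\HD_K(X)$.

\subsection{Preliminaries: Schedules and guarded families}

A \emph{schedule} is a set of levels $S=\{k_1,\dots,k_r\}$ with $1=k_1<\dots<k_r=K$. Its first \emph{pass} finds $\half(1)$, that is, the facets of $\conv(X)$. For $i\ge2$, its $i$th pass is the ridge search at level $k_i$, started from all ridges of all halfspaces found in earlier passes. The output $\out_S(X)$ is the intersection of all halfspaces found, so $\out_S(X)\supseteq\HD_K(X)$. Algorithm~\aB{} corresponds to $S=\{1,\dots,K\}$.

A level $t$ with $1<t<K$ is \emph{indispensable} (for $X$ and $K$) if $\out_S(X)\ne\HD_K(X)$ for every schedule $S$ with $t\notin S$.

A family $\F\subseteq\half(t+1)\cup\dots\cup\half(K)$ is \emph{guarded by $t$} if it has the following property: whenever $H\in\F$ shares a ridge with an observational halfspace $H'$ whose level is at most that of $H$, either $H'\in\F$ or $H'\in\half(t)$. A \emph{witness} for $\F$ is a point that lies outside some member of $\F$, but inside every observational halfspace of level at most $K$ that is not in $\F$.

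\begin{lemma}\label{lm:guard}
If a family $\F$ guarded by $t$ has a witness, then $t$ is indispensable. A schedule omitting $t$ still fails if its passes receive additional initial ridges, unless one of these is a ridge of a member of $\F$.
\end{lemma}

\begin{proof}
Suppose that $t$ is omitted and no ridge of a member of $\F$ is supplied. The first member of $\F$ to be found would share a ridge with a halfspace found earlier, whose level is no larger. That halfspace would belong to $\F$ or to $\half(t)$, and both are impossible. So no member of $\F$ is found, and the witness lies in the output but not in $\HD_K(X)$.
\end{proof}

\section{Indispensable levels of Algorithm~\aB{}}

\subsection{No level can be skipped for \texorpdfstring{$d\ge4$}{d>=4}}\label{sec:high}

Our main result covers all target levels from $3$ to $n/2-d$, which is nearly the whole admissible range.

\begin{theorem}\label{thm:high}
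Let $d\ge3$, $K\ge3$ and $n\ge2K+2d$. There is a dataset $X$ of $n$ points in $\R^d$ such that $\HD_K(X)$ has non-empty interior, and
\begin{enumerate}
\item[(i)] if $d\ge4$, every level $t$ with $1<t<K$ is indispensable;
\item[(ii)] if $d=3$, every even level $t$ with $1<t<K$ is indispensable.
\end{enumerate}
Moreover, a schedule that omits $m$ of these levels cannot be made exact on $X$ by supplying fewer than $m$ additional initial ridges.
\end{theorem}

The dataset is a perturbation of antipodal pairs $\pm\varepsilon^ju_j$, $j=1,\dots,K+d$, with $\varepsilon$ small. For such points, the level of a hyperplane depends only on the linear dependencies among the vectors $u_j$. In the language of matroids, it is one plus the number of externally passive elements of a basis \cite{Crapo}, with the indices taken in decreasing order. Activities are known to arise from degenerations of linear spaces, see for example \cite{AB}, but our proof needs no matroid theory. We plant one dependency for each level $t$, and show that it creates a family guarded by $t$. The vectors have to be chosen so that the families do not touch each other and all of them contribute to the boundary of $\HD_K(X)$.

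\begin{example}
Let $d=K=4$ and $n=16$. The only dependent quadruples among $u_1,\dots,u_8$ have indices $\{2,4,5,6\}$ and $\{3,5,6,7\}$. An independent quadruple with largest index $c$ gives halfspaces of level $c-3$, with three exceptions: $\{2,4,5,7\}$ has level $3$, while $\{2,4,5,8\}$ and $\{3,5,6,8\}$ have level $4$. A schedule can enter the first two only from $\{1,2,4,5\}$ or $\{2,3,4,5\}$, which have level $2$. It can enter the third only from $\{j,3,5,6\}$ with $j\in\{1,2,4\}$, which have level $3$. Both $\{1,3,4\}$ and $\{1,2,4\}$ therefore fail as schedules.
\end{example}

\subsection{Logarithmically many levels for \texorpdfstring{$d=2$}{d=2}}\label{sec:plane}

In the plane the guarded families interfere with each other, and each new one doubles the number of points required.

\begin{theorem}\label{thm:plane}
Let $d=2$.
\begin{enumerate}
\item[(i)] For any dataset of $n$ points and any $K\le(n-1)/2$, at most $\log_2n+2$ levels are indispensable.
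\item[(ii)] For $K\ge3$ and $n\ge2^{K+3}$ there is a dataset of $n$ points for which every level $t$ with $1<t<K$ is indispensable.
\end{enumerate}
In particular, the largest number of indispensable levels over all $K$ and all planar datasets of $n$ points is $\log_2n+O(1)$.
\end{theorem}

Part (i) concerns the omission of one level at a time. It does not assert that all the remaining levels can be omitted together. We also do not know whether, for $d=3$, all levels can be made indispensable with $n$ polynomial in $K$.

\section{Fixed schedules: The size of the error}\label{sec:error}

A shortened schedule might still be hoped to give a good approximation. In the worst case it does not, even if only one level is left out.

\begin{theorem}\label{thm:error}
Let $d\ge2$ and $\rho>0$, and let $S$ be a schedule with target $K$ that has $r<K$ levels. There is a dataset $X$ of at most $2^dK$ points in $\R^d$ such that $\out_S(X)$ contains a data point of depth at most $r$, and
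\[ \frac{\vol(\out_S(X))}{\vol(\conv(X))}>1-\rho,\qquad 0<\frac{\vol(\HD_K(X))}{\vol(\conv(X))}<\rho. \]
\end{theorem}

The first $r$ passes of Algorithm~\aB{} already return $\HD_r(X)$. Hence no choice of $r$ levels guarantees a greater depth of the returned points than the choice $1,\dots,r$. For instance, the doubling schedule $\{1,2,4,\dots,K\}$ can declare a point of depth at most $1+\log_2K$ to have depth $K$ or more.

\section{Two levels at once: An exact search from a single ridge}\label{sec:two}

A guarded family can share ridges with halfspaces of higher levels outside the family. A schedule gains nothing from this, because it never goes back down. It turns out that going back by one level is enough.

\begin{theorem}\label{thm:two}
Let $X$ be any dataset in $\R^d$ and let $2\le K\le(n-d+1)/2$. Then $\half(K-1)\cup\half(K)$ is connected under the relation of sharing a ridge. Every ridge of a halfspace of level at most $K$ is a ridge of a member of $\half(K)$.
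\end{theorem}

This gives an exact algorithm without recursion. Start from one ridge of a facet of $\conv(X)$. At each ridge, find the halfspaces of levels $K-1$ and $K$ through it, and queue their unvisited ridges. One angular sorting of the data around the ridge serves both levels. The search visits precisely the ridges of $\half(K)$, as the last pass of Algorithm~\aB{} does.

For $d=3$ the connectivity can be read off from the $k$-set polytope, see \cite{AW}. In dimension $d$ the facets of that polytope come from $d-1$ consecutive levels, whereas Theorem~\ref{thm:two} uses two in every dimension.

\appendix

\section{Proofs of theoretical results}

Our examples start from a finite family $X_0$ of points that need not be distinct or in general position. A $d$-tuple $J$ of members of $X_0$ is \emph{deep} if every closed halfspace with $J$ in its boundary cuts off at least $K$ members. It is \emph{simple} if it spans a hyperplane that contains no other member.

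\begin{lemma}\label{lm:perturb}
Under all sufficiently small perturbations of $X_0$, deep tuples stay deep, and the two halfspaces of a simple tuple move continuously and cut off the same members. If every open halfspace with the origin in its boundary contains at least $K$ members of $X_0$, then the origin is an interior point of the perturbed central region at level $K$.
\end{lemma}

\begin{proof}
The claim on simple tuples is clear. If one of the other claims failed along a sequence of perturbations tending to $X_0$, a subsequence of the offending halfspaces would converge. The limit has $J$, or the origin, in its boundary, so at least $K$ members of $X_0$ lie strictly on each side of that boundary. The same then holds late in the subsequence, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}

Put $N=K+d$, and let $T$ be the set of levels claimed to be indispensable. For $t\in T$ define
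\[ G_t=\begin{cases}\{t\}\cup\{t+2,\dots,t+d-1\}&\text{if }d\ge4,\\ \{t+1,t+2\}&\text{if }d=3,\end{cases}\qquad C_t=G_t\cup\{t+d\}. \]
Then $\#G_t=d-1$, $\max G_t=t+d-1$ and $C_t\subseteq\{1,\dots,N-1\}$. For distinct $s,t\in T$ we have
\begin{equation}\label{eq:sparse}
\#(G_s\cap G_t)\le d-3,\qquad \#(C_s\cap C_t)\le d-2.
\end{equation}
Indeed, if $s\ge t+2$, the two largest elements of $G_s$ lie outside $G_t$, and likewise for $C_s$ and $C_t$. If $s=t+1$, then $d\ge4$, and the same is true of the smallest and the largest element.

We identify a set of indices with the corresponding set of vectors.

\begin{lemma}\label{lm:vectors}
There are vectors $u_1,\dots,u_N$ and $w_t$, $t\in T$, in $\R^d$ such that
\begin{enumerate}
\item[(a)] a set of at most $d$ of the $u_j$ is linearly dependent if and only if it is one of the $C_t$;
\item[(b)] for $s,t\in T$, the coefficient of $u_N$ in the expansion of $w_t$ in the basis $G_s\cup\{N\}$ exceeds $1$ if $s=t$, and lies in $(0,1)$ otherwise.
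\end{enumerate}
\end{lemma}

\begin{proof}
We realise $\R^d$ as a space $V$ of functions on $\Z$ that contains all polynomials of degree at most two. We first find $u_1,\dots,u_{N-1}\in V$ such that, for each $t\in T$,
\begin{equation}\label{eq:model}
G_t\text{ is independent},\qquad u_j(t)=0\text{ for all }j\in C_t.
\end{equation}

For $d=3$ let $V$ consist of the polynomials of degree at most two. Take $u_j(s)=s-j+2$ for even $j$, and $u_j(s)=(s-j+1)(s-j+3)$ for odd $j$. Then \eqref{eq:model} holds.

For $d\ge4$ write $(z-1)^{d-1}(z+d-1)=\sum_{i=0}^dc_iz^i$. Here $c_d=1$, $c_{d-1}=0$ and $c_0\ne0$. Let $V$ be the $d$-dimensional space of solutions of the recurrence $\sum_ic_ix(s+i)=0$, $s\in\Z$. It contains all polynomials of degree at most $d-2$. Define $f\in V$ by $f(-d)=\dots=f(-2)=0$ and $f(-1)=1$. Since $c_{d-1}=0$, also $f(0)=0$. The functions $u_j(s)=f(s-j)$ therefore vanish at $t$ for $j\in C_t$. The values of $u_t,\dots,u_{t+d-1}$ at $t-1,\dots,t+d-2$ form a triangular matrix with unit diagonal, so $G_t$ is independent.

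In both cases put $u_N\equiv1$ and
\[ w_t(s)=1+K^{-2}\left(\tfrac12-(s-t)^2\right). \]
By \eqref{eq:model}, $G_s$ spans $\{x\in V\colon x(s)=0\}$. So $G_s\cup\{N\}$ is a basis, and the coefficient in (b) equals $w_t(s)$. This proves (b), which persists under small changes of the $u_j$.

To obtain (a), we move $u_1,\dots,u_N$ slightly, in this order. Suppose that (a) holds among the indices below $j$. If $j$ is not of the form $t+d$ with $t\in T$, move $u_j$ off all subspaces spanned by at most $d-1$ earlier vectors. If $j=t+d$, let $W$ be the span of the already moved $G_t$. No other set of at most $d-1$ earlier vectors has a span containing $W$. Otherwise $G_t\cup\{a\}$ would be dependent for some $a<j$ outside $G_t$, and so equal to some $C_s$ with $s\ne t$, contrary to \eqref{eq:sparse}. We can thus place $u_j$ in $W$ and outside all those other spans. By \eqref{eq:model}, $W$ passes arbitrarily close to the original $u_j$ if the earlier moves are small enough. All moves can therefore be made as small as (b) requires.
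\end{proof}

Let $X_0$ consist of the $2N$ points $\pm v_j$, where $v_j=\varepsilon^ju_j$, and of $n-2N$ copies of the origin. For a basis $B\subseteq\{1,\dots,N\}$ and signs $\sigma\in\{-1,1\}^B$, let $\phi_{B,\sigma}$ be the linear functional with $\phi_{B,\sigma}(v_b)=\sigma_b$ for $b\in B$, and put $H(B,\sigma)=\{\phi_{B,\sigma}\le1\}$. Call $B$ \emph{special} if $B=G_t\cup\{c\}$ with $t\in T$ and $c>t+d$, and \emph{ordinary} otherwise.

\begin{lemma}\label{lm:levels}
For small $\varepsilon>0$, every $d$-tuple in $X_0$ is simple or deep, and every observational halfspace of level at most $K$ is of the form $H(B,\sigma)$. The level of $H(B,\sigma)$ is
\[ \max B-d\quad\text{if $B$ is special},\qquad \max B-d+1\quad\text{if $B$ is ordinary}. \]
Every hyperplane through the origin has at least $K$ members of $X_0$ strictly on each side.
\end{lemma}

\begin{proof}
A linear hyperplane contains at most $d$ of the $u_j$, since $d+1$ of them would give two dependent $d$-sets with $d-1$ common elements. As $N-d=K$, the last claim follows.

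A $d$-tuple that is not of the form $\{\sigma_bv_b\colon b\in B\}$ for a basis $B$ contains the origin, contains an antipodal pair, or equals $\{\sigma_jv_j\colon j\in C_t\}$ for some $t$. In the last case, a linear relation $\sum_{j\in C_t}\gamma_ju_j=0$ gives a relation among the points with coefficients $\gamma_j\sigma_j\varepsilon^{-j}$, whose sum is non-zero for small $\varepsilon$. In all three cases the affine hull of the tuple contains the origin, so the tuple is deep.

Now let $B$ be a basis and $c=\max B$. For $j\notin B$ write $u_j=\sum_{b\in B}\gamma_bu_b$. Then
\[ \phi_{B,\sigma}(v_j)=\sum_{b\in B}\sigma_b\gamma_b\,\varepsilon^{j-b}. \]
Call $j$ \emph{passive} if $\gamma_b\ne0$ for some $b>j$. As $\varepsilon\to0$, the absolute value of this sum tends to infinity if $j$ is passive, and to zero otherwise. So the tuple is simple, and $H(B,\sigma)$ cuts off one of $\pm v_j$ for each passive $j$, and nothing else. The opposite halfspace cuts off at least $N>K$ points.

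No $j>c$ is passive. There are $c-d$ indices $j<c$ outside $B$, and such an index is passive if $\gamma_c\neq0$. If $\gamma_c=0$, then $(B\setminus\{c\})\cup\{j\}$ is some $C_t$, and all the other coefficients are non-zero by Lemma~\ref{lm:vectors}(a). In that case $j$ is passive unless $j=t+d$. This exception occurs once if $B$ is special, and never if $B$ is ordinary.
\end{proof}

\smallskip\noindent
\textbf{Main proof of Theorem~\ref{thm:high}.} For $t\in T$ let
\[ \F_t=\{H(G_t\cup\{c\},\sigma)\colon t+d<c\le N,\ \sigma\text{ arbitrary}\}. \]
Its members have levels $t+1,\dots,K$. We show that $\F_t$ is guarded by $t$. Let $H(B',\sigma')$ have level at most $c-d$ and share a ridge with $H(G_t\cup\{c\},\sigma)\in\F_t$. Then $B'$ contains at least $d-1$ elements of $G_t\cup\{c\}$.

Suppose that $G_t\not\subseteq B'$. Then $c\in B'$ and $\#(B'\cap G_t)=d-2$. By Lemma~\ref{lm:levels}, the bound on the level forces $B'$ to be special with largest element $c$. So $B'=G_s\cup\{c\}$ with $\#(G_s\cap G_t)=d-2$, contrary to \eqref{eq:sparse}.

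Hence $B'=G_t\cup\{c'\}$, where $c'\ne t+d$ because $C_t$ is dependent. If $c'>t+d$, the halfspace belongs to $\F_t$. If $c'<t+d$, then $\max B'=t+d-1$, and the other elements of $B'$ include exactly $d-2$ elements of $G_t$. By \eqref{eq:sparse} the basis $B'$ is ordinary, so its level is $t$. Thus $\F_t$ is guarded by $t$. Since the halfspaces of level $t$ that arise here are ordinary, the argument also shows that members of different families $\F_s$ and $\F_t$ never share a ridge.

Next, $\varepsilon^Nw_t$ is a witness for $\F_t$. Let $H(B,\sigma)$ have level at most $K$, and write $w_t=\sum_{b\in B}\omega_bu_b$, so that
\[ \phi_{B,\sigma}(\varepsilon^Nw_t)=\sum_{b\in B}\sigma_b\omega_b\,\varepsilon^{N-b}. \]
If $N\notin B$, this tends to zero with $\varepsilon$. If $N\in B$, then $B=G_s\cup\{N\}$ for some $s\in T$ by Lemma~\ref{lm:levels}, and the limit is $\sigma_N\omega_N$. By Lemma~\ref{lm:vectors}(b), that limit is greater than $1$ if $s=t$ and $\sigma_N=1$, and less than $1$ otherwise.

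Fix $\varepsilon$ so small that all these finitely many strict inequalities hold, and perturb $X_0$ into a dataset $X$. By Lemma~\ref{lm:perturb}, the guarded families and their witnesses survive, and $\HD_K(X)$ has non-empty interior. Lemma~\ref{lm:guard} gives (i) and (ii). It also gives the last assertion, because each additional ridge occurs in at most one family. \qed

\subsection{Proof of Theorem~\ref{thm:plane}}

We use the circular sequence of $X$ \cite{GP}. Counting points along a rotating line is a classical device, see \cite{ELSS}.

Rank the data by decreasing $\langle x,u\rangle$, and let the unit vector $u$ make a full turn. The ranking changes by swaps of adjacent points. Simultaneous swaps involve disjoint pairs, and we perform them one at a time. The swaps of positions $k$ and $k+1$, called \emph{$k$-swaps}, correspond to the members of $\half(k)$. Let $V_k$ be the set of points that are at some time among the first $k$. For $k\le K$ no point stays among the first $k$, because the ranking is reversed after half a turn. Fix a vertex $p$ of $\conv(X)$. It occupies every position at some time.

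Let $t$ be indispensable, and run the schedule $\{1,\dots,K\}\setminus\{t\}$. For $k\ne t$, let $F_k\subseteq V_k$ be the set of ridges, that is points, found by the end of the pass at level $k$. For $t<k\le K$ put $M^t_k=V_k\setminus F_k$.

\begin{lemma}\label{lm:token}
Let $t$ be indispensable and $t<k\le K$.
\begin{enumerate}
\item[(a)] At each time exactly one point of $M_k^t$, called its \emph{token}, is among the first $k$. Its position is at least $t$. The set $M^t_k$ is the set of ridges of a single orbit in $\half(k)$.
\item[(b)] If a point of $M^t_k$ takes part in an $l$-swap with $l\le k$, then either $l=t$, or $l>t$ and both swapped points lie in $M_l^t$.
\item[(c)] If $t'<k$ is another indispensable level, then $M_k^t\cap M_k^{t'}=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $F_l$ increase with $l$, and an $l$-swap has both or neither of its points in $F_l$. Hence the number $f_l$ of points of $F_l$ among the first $l$ does not depend on time. For successive levels $l<l'$ of the schedule we have $f_{l'}\ge f_l+1$, as is seen at a time when $p$ has position $l'$. Since $f_1=1$, for $l<t$ we get $f_l=l$ and $F_l=V_l$. For $l>t$, the difference $l-f_l$ is at most $1$ and does not increase with $l$. Some member of $\half(K)$ is missed, so $K-f_K\ge1$. Thus $l-f_l=1$ for all $l$ with $t<l\le K$.

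This proves that the token is unique. Its position is at least $t$ because $V_{t-1}=F_{t-1}\subseteq F_k$. Every point of $M^t_k$ serves as the token at some time, and the token changes only by a $k$-swap of the old token with the new one. So $M^t_k$ is both connected and closed under $k$-swaps, which completes (a).

In (b), if $l\ne t$, the given point lies in $V_l\setminus F_l$. This forces $l>t$, and then its partner also lies in $V_l\setminus F_l$.

If the sets in (c) met, they would be equal by (a), and would have the same token. The point $p$ lies in neither set. It is sometimes ahead of the token and sometimes behind it. A change of the token leaves the token's position unchanged, so $p$ and the token must perform an $l$-swap for some $l\le k$. As $p$ is found in the first pass, (b) gives both $l=t$ and $l=t'$, a contradiction.
\end{proof}

\smallskip\noindent
\textbf{Main proof of Theorem~\ref{thm:plane}, part (i).} Let $t_1<\dots<t_m$ be the indispensable levels, where $m\ge2$, and let $\tau_i$ be the token of $M_K^{t_i}$. By Lemma~\ref{lm:token}(c) these tokens are distinct at all times. For $i<j$, parts (b) and (c) show that a swap of $\tau_i$ with $\tau_j$ is a $t_j$-swap, and that the point then serving as $\tau_j$ lies in $M_{t_j}^{t_i}$. Applying (c) at level $t_j$, we obtain:
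\begin{quote}
$(*)$ For distinct $i,i'<j$, no point swaps with both $\tau_i$ and $\tau_{i'}$ while serving as $\tau_j$.
\end{quote}

Call a change of $\tau_i$ an \emph{$i$-event}. Each token has at least one event. At an $i$-event $\tau_i$ has position $K$, so it is behind all the other tokens.

Let $i,i'<j$ be distinct, and consider a time interval leading from an $i$-event to an $i'$-event. At some moment in it $\tau_i$ and $\tau_{i'}$ swap, in positions at most $\max\{t_i,t_{i'}\}+1\le t_j$. At that moment $\tau_j$ is behind both of them, by Lemma~\ref{lm:token}(a). So $\tau_j$ swaps with $\tau_i$ earlier in the interval, and with $\tau_{i'}$ later. By $(*)$, the interval contains a $j$-event.

Mark one $1$-event and one $2$-event on the circle of times. For $j=3,\dots,m$ in turn, mark a $j$-event in each arc between neighbouring marks. This is possible because neighbouring marks always belong to different tokens. The last stage marks $2^{m-2}$ distinct $m$-events. But $\tau_m$ is the highest ranked point of $M_K^{t_m}$, so the $m$-events correspond to the edges of the convex hull of that set. Hence $2^{m-2}\le n$. \qed

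\smallskip\noindent
\textbf{Main proof of Theorem~\ref{thm:plane}, part (ii).} For $s=1,\dots,K+1$ put $\alpha_s=\pi/2^{s+1}$. Let \emph{layer $s$} consist of the $2^{s+1}$ points of norm $\sec\alpha_s$ whose angles are multiples of $2\alpha_s$. They form a regular polygon circumscribed about the unit circle. The layers have fewer than $2^{K+3}$ points in total, and we complete $X_0$ by copies of the origin.

In the direction with angle $\theta$, the highest point of layer $s$ has height
\[ h_s(\theta)=\cos\delta+\tan\alpha_s\sin\delta, \]
where $\delta\in[0,\alpha_s]$ is the distance from $\theta$ to a nearest odd multiple $\theta_0$ of $\alpha_s$. This height increases from $1$ to $\sec\alpha_s$ with $\delta$. The other points of the layer have heights at most $1$. For a given $\theta$, at most one $h_s(\theta)$ equals $1$. So a halfplane that cuts off fewer than $K$ points is bounded by a line at height greater than $1$. Such a line passes through two points only if $h_s(\theta)=h_l(\theta)$ for some $s<l$.

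We solve this equation. If $\delta\ge\alpha_l$, then
\begin{equation}\label{eq:above}
h_s(\theta)>\cos\alpha_l+\tan\alpha_l\sin\alpha_l=\sec\alpha_l\ge h_l(\theta).
\end{equation}
If $\delta<\alpha_l$, then $h_l(\theta)=\cos\delta\sec\alpha_l$, because layer $l$ has a point at angle $\theta_0$. The equation becomes $\tan\delta=\tan(\alpha_l/2)\tan\alpha_l/\tan\alpha_s$. It has one solution, and $0<\delta<\alpha_l/2$. We compare the other layers $q$ with the common height at this solution.
\begin{itemize}
\item If $q<s$, the distance from $\theta$ to the odd multiples of $\alpha_q$ is at least $\alpha_s-\delta>\alpha_l$. So $h_q>h_l$ by \eqref{eq:above}.
\item If $s<q<l$, then $h_q=\cos\delta\sec\alpha_q>h_l$.
\item If $q>l$, then $h_q\le\sec(\alpha_l/2)<\cos(\alpha_l/2)\sec\alpha_l<h_l$.
\end{itemize}
The line thus contains exactly two points and has level $l-1$. In particular, every pair is simple or deep.

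By Lemma~\ref{lm:perturb}, the following description holds for all $k\le K$, also after a small perturbation into general position. The boundaries of the members of $\half(k)$ join the point of layer $k+1$ at angle $\theta_0$ to the points of layer $s$ at angles $\theta_0\pm\alpha_s$. Here $s\le k$ is arbitrary, and $\theta_0$ is any odd multiple of $\alpha_s$. Call $s$ the \emph{type} of the halfplane. It is determined by $\theta_0$.

Fix $1<t<K$, and let $\F$ consist of the halfplanes of type $t+1$. Consider a member of level $k$. Its point in layer $k+1$ lies on only two lines of level at most $k$, both of type $t+1$. Among the lines of level at most $K$, its point in layer $t+1$ lies only on those of type $t+1$ or of level $t$. So $\F$ is guarded by $t$.

Finally, let $z$ be the point of layer $K+1$ at angle $\alpha_{t+1}$. No halfplane of level at most $K$ cuts off $z$, and the only two with $z$ on the boundary belong to $\F$. A point close to $z$ and outside one of these two is a witness. Lemma~\ref{lm:guard} completes the proof. \qed

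\subsection{Proof of Theorem~\ref{thm:error}}

We place the data on rays from the origin, as is common in extremal problems on $k$-facets \cite{AGOR} and in the example of \cite{FLMN}. Write $S=\{k_1<\dots<k_r\}$. Choose $0<\delta<1/(2d)$ and $0<\eta<\delta^2/r$, and put
\[ \lambda_1=1-(d-1)\delta,\qquad \lambda_2=\dots=\lambda_d=\delta,\qquad s_i(a)=1+\eta a/\lambda_i. \]
Let $Z\subset(0,r-1)$ be a set of non-integers with exactly $k_{q+1}-k_q-1$ elements in $(q-1,q)$ for $q=1,\dots,r-1$. Then $k_q-q$ elements of $Z$ are smaller than $q-1$, and $\#Z=K-r$. With $e_1,\dots,e_d$ the standard basis, $X_0$ consists of
\begin{itemize}
\item the \emph{axis points} $\pm e_i/s_i(a)$, with \emph{indices} $a=0,\dots,r-1$;
\item the \emph{side points} $(\sigma_1\lambda_1,\dots,\sigma_d\lambda_d)/(1+\eta\beta)$, for $\sigma\in\{-1,1\}^d$ and $\beta\in Z$.
\end{itemize}
Its size $n=2dr+2^d(K-r)$ lies between $2dK$ and $2^dK$. Its convex hull is the cross-polytope with vertices $\pm e_i$, and all the other points are interior. Every open halfspace with the origin in its boundary contains at least $r$ axis points and $K-r$ side points.

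Consider a ridge $I$ with one axis point on each axis $l\ne i$, whose indices $a_l$ have sum $m\le r-1$. By symmetry, let these points be on the positive half-axes. A halfspace through $I$ without the origin in its interior cuts off at least $K$ points. The others are
\[ H_y=\Big\{x\colon\sum_{l\ne i}s_l(a_l)x_l+yx_i\le1\Big\},\qquad y\in\R. \]
Again by symmetry take $y\ge0$, and write $y=s_i(\xi)$ with $\xi$ real. Suppose that $m+\xi\le r-1$. At a side point with a negative coordinate, the linear form defining $H_y$ is less than $1$, because $\eta r<\delta$. At a side point in the positive orthant it equals $(1+\eta(m+\xi))/(1+\eta\beta)$. So $H_y$ cuts off exactly
\begin{itemize}
\item $m$ points on the axes $l\ne i$,
\item the points on the positive $i$th half-axis with index below $\xi$, and
\item the side points in the positive orthant with $\beta<m+\xi$.
\end{itemize}

As $y$ grows from zero, the boundary therefore meets points one at a time, and they stay cut off afterwards. For an integer $q$ with $m\le q-1\le r-1$, at $m+\xi=q-1$ it meets an axis point and cuts off $(q-1)+(k_q-q)=k_q-1$ points. Once $m+\xi>r-1$, it cuts off at least $K$ points. Every $d$-tuple containing $I$ is thus simple or deep. Moreover, for such $q$, each halfspace of level $k_q$ through $I$ is spanned by $d$ axis points, one on each axis, with index sum $q-1$.

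Perturb $X_0$ into a dataset $X$. By Lemma~\ref{lm:perturb} and induction on $q$, the $q$th pass finds only halfspaces of the kind just described. None of them cuts off an axis point of index $r-1$. Hence $\out_S(X)$ contains the convex hull of these $2d$ points. Before the perturbation, that hull has at least $(1+\delta)^{-d}$ times the volume of $\conv(X_0)$.

On the other hand, each of the halfspaces $\{x_2>2\delta\}$ and $\{x_2<-2\delta\}$ contains just the $r<K$ data points of one half-axis. These points have depth at most $r$, and one of them lies in $\out_S(X)$. Also $\HD_K(X)\subseteq\conv(X)\cap\{|x_2|\le2\delta\}$, and $\HD_K(X)$ has positive volume by Lemma~\ref{lm:perturb}. It remains to take $\delta$, and then the perturbation, small enough. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

When a halfspace rotates around a ridge, the levels of successive observational halfspaces differ by at most one. Half a turn takes a level $k\le K$ to the level $n-d-k+2>K$. So the level $K$ occurs, which proves the second assertion.

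Let $\mathcal G$ be the graph on $\half(K-1)\cup\half(K)$ in which halfspaces sharing a ridge are adjacent. By the second assertion, each ridge of a halfspace of level at most $K$ occurs in exactly one component of $\mathcal G$. We use two results of \cite{FLMN}, numbered Lemma~1 and Theorem~4 in the arXiv version: $\half(1)$ is a single orbit, and every orbit in $\half(k+1)$ has a member that shares a ridge with a member of $\half(k)$. They imply that $\half(1)\cup\dots\cup\half(K)$ is connected. It is therefore enough to show that any two ridges $J\cup\{a\}$ and $J\cup\{b\}$ of a halfspace $H$ of level at most $K$ occur in the same component of $\mathcal G$. Here $\#J=d-2$.

The affine functions vanishing on $J$ form a three-dimensional space. On its unit sphere $\Sigma$, each $x\in X\setminus J$ defines the great circle $\{\phi\colon\phi(x)=0\}$. By general position, no three of these circles have a common point. The vertices $\phi$ of their arrangement correspond to the observational halfspaces $\{\phi\le0\}$ with $J$ in the boundary. Two vertices on a common circle give halfspaces that share a ridge. Put
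\[ c(\phi)=\#\{x\in X\colon\phi(x)>0\},\qquad\Omega=\{\phi\in\Sigma\colon c(\phi)\le K-1\}. \]
Around a vertex with $c=j$, the four cells have values $j,j+1,j+2,j+1$ in cyclic order. Hence $\Omega$ is a union of closed cells. At a vertex on its boundary it occupies one cell if $j=K-1$, and three cells if $j=K-2$, and no other value of $j$ is possible. So $\partial\Omega$ is a disjoint union of simple closed curves, and the vertices of each curve lie in one component of $\mathcal G$.

Let $\phi$ be the vertex corresponding to $H$. Then $\phi\in\Omega$, whereas $c(-\phi)\ge n-d-K+1\ge K$. The component of $\Omega$ that contains $\phi$ is a sphere with holes, and $-\phi$ lies in one of the holes. Let $\Gamma$ be the curve bounding that hole. The circles of $a$ and $b$ both pass through $\phi$ and $-\phi$. Each of them therefore meets $\Gamma$, and so contains a vertex of $\Gamma$. Thus both ridges occur in the component of $\mathcal G$ that contains the vertices of $\Gamma$. \qed

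\end{document}
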